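# Proving Exponentially Fast Margin Maximization via Sharpness of the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we revisit the theorem of Wang, Min and Wu (2024) that Progressive Rescaling Gradient Descent (PRGD) maximizes the margin of non-degenerate separable data at an *exponential rate*. We give a one-page proof from first principles. The margin has a sharp maximum, so by Jensen's inequality, normalized gradient steps pull the iterate to within a constant distance of the rescaled max-margin solution. An induction on this single distance gives the theorem. The argument also covers any step size, any geometrically increasing radii, and a warm-up of just one step. Finally, we show that the theorem fails without the condition that the support vectors span the data.

## 1 Introduction

When many classifiers fit the training data, the optimization algorithm decides which one is learned. For linearly separable data and the exponential loss, gradient descent (GD) selects the max-margin direction, with a margin gap of $\mathcal O(1/\log t)$ after $t$ steps (Soudry et al., 2018). Normalized gradient descent (NGD) improves the gap to $\mathcal O(1/t)$ (Ji & Telgarsky, 2021), and dual acceleration improves it to $\mathcal O(\log t/t^2)$ (Ji et al., 2021).

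Wang et al. (2024) introduced PRGD, which alternates NGD with enlargements of the parameter norm. Their main result, Theorem 6.1 of that paper, gives the rate $e^{-\Omega(t)}$ on non-degenerate data. Their proof, the only one we know of, has three stages. It first constructs a hollow cylinder on which the velocity toward the max-margin axis is bounded below. It then invokes the directional convergence of GD or NGD to reach this cylinder. Lastly, it chooses each radius to return the iterate to the cylinder, and uses two-sided recursions to verify that these radii grow exponentially.

**Our Contributions.** We replace these stages with a one-step distance estimate and a short induction.

- We prove the full theorem under the original assumptions (Theorem 6.1). The whole argument is in Appendices A and B.1 and uses no earlier convergence result.
- The proof gives more than the original statement: the warm-up length and the step size are arbitrary, and the radii are fixed in advance.
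- Separately, we show that the spanning assumption cannot simply be deleted (Proposition 6.4).

Table 1 compares the two proofs.

*Table 1: Two proofs of the exponential rate.*

| | Wang et al. (2024) | This paper |
|---|---|---|
| Imported theorem | Directional convergence of GD/NGD | None |
| Velocity estimate | Separate bounds for support and non-support vectors, using an eigenvalue and the second-smallest margin | Compactness and Jensen's inequality |
| Dynamics | Seven statements, with two-sided bounds on two components | One upper bound on one distance |
| Warm-up | Until a data-dependent accuracy is reached | One step suffices |
| Step size | Data-dependent | Any $\eta>0$ |
| Radii | Computed from the iterate and the max-margin solution | Any $R_0q^k$ with $q>1$ |
| Cycle length | 2 | A data-dependent constant (or 2, by Proposition 6.3) |

## 2 Related Work

**Margin Maximization on Non-degenerate Data.** The non-degeneracy conditions go back to Soudry et al. (2018). The closest precursor of Lemma 5.2 is in Ji & Telgarsky (2019, Section 2.2). They prove the positivity of a constant like our $\kappa$, defined over directions orthogonal to the max-margin solution. They deduce that the negative gradient points inward beyond a distance of order $\log n$ from the max-margin axis. We adapt their idea to a half-space of directions. This lets us measure the distance to a *point* instead of an axis, so the main proof needs no orthogonal decomposition.

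**Linear Convergence under Sharpness.** Subgradient methods with geometrically decaying steps converge linearly on sharp convex problems (Goffin, 1977; Shor, 1985). Stagewise versions were analyzed by Yang & Lin (2018) and Johnstone & Moulin (2020). Gilpin et al. (2012) and Xu et al. (2016) obtain linear rates by shrinking a smoothing parameter geometrically. Our distance estimate and stagewise induction follow this literature. What we add is the observation that PRGD is a method of this kind, with a direct analysis of its unaveraged, renormalized iterates.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\hat w=w/\|w\|$, and $[n]=\{1,\dots,n\}$. The Euclidean projection onto the ball $\{\|w\|\le R\}$ is $\mathrm{Proj}_R$. As in the original proof, constants in $\mathcal O,\Omega,\Theta$ may depend on the data, but not on $t$ or $k$.

**Problem Setup.** The data are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, with $\|x_i\|\le1$. Put $z_i=y_ix_i$ and $V=\mathrm{span}\{z_i:i\in[n]\}$. The margin of $w\neq0$ is $\gamma(w)=\min_i\langle\hat w,z_i\rangle$.

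**Assumption 3.1** (Linear separability). $\gamma^\star:=\max_{\|w\|=1}\gamma(w)>0$.

Let $w^\star$ be the maximizing unit vector. Since $\langle w^\star,z_i\rangle\ge\gamma^\star$ and $\|z_i\|\le1$ for all $i$,

$$\gamma^\star-\gamma(w)\le\|\hat w-w^\star\|.\tag{1}$$

The loss is $\mathcal L(w)=\frac1n\sum_i e^{-\langle w,z_i\rangle}$. Its normalized negative gradient is

$$g(w):=-\frac{\nabla\mathcal L(w)}{\mathcal L(w)}=\sum_{i=1}^np_i(w)z_i,\qquad p_i(w)=\frac{e^{-\langle w,z_i\rangle}}{\sum_je^{-\langle w,z_j\rangle}}.$$

This is a convex combination of the $z_i$, so $\|g(w)\|\le1$. With step size $\eta$, a **GD** step is $w\mapsto w+\eta\mathcal L(w)g(w)$ and an **NGD** step is $w\mapsto w+\eta g(w)$.

## 4 Motivations and the Algorithm

We first recall the algorithm.

> **Algorithm 1: PRGD** (Wang et al., 2024).
>
> **Input:** a step size $\eta>0$, times $T_0<T_1<\cdots$, radii $R_k>0$, and a point $w(T_0)$.
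>
> For each cycle $k=0,1,2,\dots$:
>
> 1. Rescale: $w(T_k+1)=R_k\,\hat w(T_k)$.
> 2. For $T_k+1\le t\le T_{k+1}-1$, set $w(t+1)=\mathrm{Proj}_{R_k}\big(w(t)+\eta g(w(t))\big)$.

PRGD is started after $T_0\ge1$ steps of GD or NGD from $w(0)=0$. Every operation either adds a positive multiple of $g$ or multiplies by a positive scalar. Hence, for $t\ge1$, *the iterate $w(t)$ is a combination of the $z_i$ with positive coefficients*. In particular, $w(t)\in V$ and $\langle w(t),w^\star\rangle>0$, so every rescaling is well defined.

*Rescaling as Step Decay.* In the variable $a=w/R_k$, cycle $k$ is projected gradient ascent on the unit ball with step size $\eta/R_k$. Its objective is $-R_k^{-1}\log\mathcal L(R_ka)$, which is within $(\log n)/R_k$ of $\min_i\langle a,z_i\rangle$. Geometric growth of $R_k$ therefore shrinks the step size and the smoothing error together. If the margin falls off linearly around $w^\star$, each cycle should reach accuracy $\mathcal O(1/R_k)$. This suggests proving that $\|w(t)-R_kw^\star\|$ stays bounded.

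## 5 Sharpness Analysis

We use the same data condition as Wang et al. (2024, Assumption 5.4). Let $\mathcal I=\{i:\langle w^\star,z_i\rangle=\gamma^\star\}$ index the support vectors.

**Assumption 5.1** (Non-degenerate data). (i) $w^\star=\sum_{i\in\mathcal I}\alpha_iz_i$ with all $\alpha_i>0$. (ii) $\mathrm{span}\{z_i:i\in\mathcal I\}=V$.

Under this condition the margin is sharp, and the velocity $g$ points toward $Rw^\star$ outside a ball whose radius does not depend on $R$. Both lemmas below are proved in Appendix A.

**Lemma 5.2** (Sharpness and velocity). *Under Assumptions 3.1 and 5.1, there is $\kappa\in(0,1]$ such that, for all $R\ge0$ and all $w\in V$ with $\langle w,w^\star\rangle\le R$,*

$$\min_{i\in[n]}\langle w,z_i\rangle\le R\gamma^\star-\kappa\|Rw^\star-w\|,\tag{2}$$

$$\langle g(w),Rw^\star-w\rangle\ge\kappa\|Rw^\star-w\|-\log n.\tag{3}$$

Given a step size $\eta>0$, define

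$$D=\eta+\frac{\eta+2\log n}{\kappa},\qquad\delta=\frac{\eta\kappa}{2}.\tag{4}$$

**Lemma 5.3** (One step). *For $R$ and $w$ as in Lemma 5.2,*

$$\|w+\eta g(w)-Rw^\star\|\le\max\big\{D,\ \|w-Rw^\star\|-\delta\big\}.$$

**Remark 5.4.** Take $R=\langle w,w^\star\rangle\ge0$ in (3). Whenever $w$ is at distance at least $D$ from the axis $\mathbb Rw^\star$, its velocity toward the axis is at least $\kappa-(\log n)/D\ge\kappa/2$. This recovers the centripetal velocity theorem of Wang et al. (2024, Theorem 5.5), starting from height zero and with no outer radius.

## 6 Convergence Analysis

### 6.1 The Exponential Rate of PRGD

**Theorem 6.1** (PRGD, Main Result). *Let Assumptions 3.1 and 5.1 hold. Fix any $\eta>0$, $R_0>0$ and $q>1$. With $D,\delta$ from (4), put $A=2\max\{R_0,qD\}$ and fix an integer $m\ge1+A/\delta$. Generate $w(t)$ from $w(0)=0$ as follows.*

- *Warm-up Phase: take any number $T_{\rm w}\ge1$ of GD or NGD steps, with any positive step size.*
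- *Acceleration Phase: run Algorithm 1 with step size $\eta$, radii $R_k=R_0q^k$ and times $T_k=T_{\rm w}+km$.*

*Then, for every $t>T_{\rm w}$,*

$$\gamma^\star-\gamma(w(t))\ \le\ \|\hat w(t)-w^\star\|\ \le\ \frac{2qA}{R_0}\,q^{-(t-T_{\rm w})/m}.$$

*In particular, $\eta=\Theta(1)$, $R_k=e^{\Theta(k)}$, $T_k=\Theta(k)$, and both errors are $e^{-\Omega(t)}$.*

The last sentence is Theorem 6.1 of Wang et al. (2024). The proof, given in Appendix B.1, follows the distance from $w(t)$ to $R_kw^\star$ through one cycle:

- The gradient steps reduce it from at most $A$ to at most $D$, by Lemma 5.3.
- The next rescaling multiplies it by at most $2q$, so the next cycle again starts at distance at most $A$.

**Remark 6.2** (An explicit rate). Take $\eta=1+\log n$, $q=2$ and $R_0=2D$. Then $A=4D$ and $D\le4\eta/\kappa$, so $m=1+\lceil32/\kappa^2\rceil$ is admissible. Both errors are then at most $8\cdot2^{-(t-T_{\rm w})/m}$.

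The original statement asks only for $T_k=\Theta(k)$, but its proof uses cycles of length two. Lemma 5.3 covers that choice as well (Appendix B.2).

**Proposition 6.3** (Two-step cycles). *Keep the assumptions and the warm-up of Theorem 6.1. For any $\eta>0$, let $\rho=1+\delta/D$ and run Algorithm 1 with*

$$T_k=T_{\rm w}+2k,\qquad R_k=\rho D\sqrt{1+(\gamma^\star\rho^k)^2}.$$

*Then $\|\hat w(t)-w^\star\|\le\rho^{-k}/\gamma^\star$ for all $k\ge0$ and $t\in\{T_k,T_k+1\}$.*

### 6.2 Failure without the Spanning Condition

Wang et al. (2024) left open whether Assumption 5.1(ii) can be relaxed. It cannot be removed altogether. We show this in Appendix B.3, using a dataset on which Ji & Telgarsky (2021) proved a lower bound for GD.

**Proposition 6.4.** *The data $z_1=(0.1,0)$, $z_2=(0.2,0.2)$ satisfy Assumptions 3.1 and 5.1(i). After any warm-up as above, run Algorithm 1 with $\eta>0$ and $\sum_k(T_{k+1}-T_k)/R_k<\infty$. Then*

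$$\inf_{t\ge T_0}\big(\gamma^\star-\gamma(w(t))\big)>0.$$

*This applies to every schedule with $R_k=e^{\Theta(k)}$ and $T_k=\Theta(k)$.*

## 7 Concluding Remark

The exponential rate of PRGD has a classical explanation: non-degeneracy makes the margin sharp, and progressive rescaling acts as geometric step decay. In Theorem 6.1, only the cycle length has to be matched to the data. Natural next questions are how to select it adaptively, and which rates slower radius schedules attain when the support vectors do not span the data.

# Appendix

## A Proofs in Section 5

**Proof of Lemma 5.2.**

*Step I. Sharpness.* The set $K=\{u\in V:\|u\|=1,\ \langle u,w^\star\rangle\ge0\}$ is compact and contains $w^\star$. Define

$$\kappa=\min_{u\in K}\max_{i\in\mathcal I}\langle u,z_i\rangle\le1.$$

Suppose some $u\in K$ has $\langle u,z_i\rangle\le0$ for all $i\in\mathcal I$. Since $\sum_{i\in\mathcal I}\alpha_i\langle u,z_i\rangle=\langle u,w^\star\rangle\ge0$ and every $\alpha_i>0$, all these inner products vanish. The support vectors span $V$, so $u=0$, a contradiction. Hence $\kappa>0$.

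Now let $u=Rw^\star-w$. Then $u\in V$ and $\langle u,w^\star\rangle\ge0$, so some $j\in\mathcal I$ has $\langle u,z_j\rangle\ge\kappa\|u\|$. Since $\langle w,z_j\rangle=R\gamma^\star-\langle u,z_j\rangle$, this proves (2).

*Step II. Velocity.* We have $\mathcal L(Rw^\star)\le e^{-R\gamma^\star}$, while (2) gives $\mathcal L(w)\ge\frac1ne^{-R\gamma^\star+\kappa\|u\|}$. By Jensen's inequality,

$$e^{-\langle g(w),u\rangle}\le\sum_{i=1}^np_i(w)e^{-\langle z_i,u\rangle}=\frac{\mathcal L(Rw^\star)}{\mathcal L(w)}\le n\,e^{-\kappa\|u\|}.$$

Taking logarithms proves (3). ∎

**Proof of Lemma 5.3.** Let $r=\|w-Rw^\star\|$ and $r'=\|w+\eta g(w)-Rw^\star\|$. If $\kappa r\le\eta+2\log n$, then $r'\le r+\eta\le D$. Otherwise, expanding the square and using (3) gives

$$r'^2\le r^2-2\eta(\kappa r-\log n)+\eta^2\le r^2-\eta\kappa r\le(r-\delta)^2.$$

In this case $r>\eta/\kappa>\delta$, so $r'\le r-\delta$. ∎

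## B Proofs in Section 6

### B.1 Proof of Theorem 6.1

For $w\ne0$ and $R>0$, we have $\|R\hat w-w\|=\big|R-\|w\|\big|\le\|w-Rw^\star\|$. By the triangle inequality,

$$R\,\|\hat w-w^\star\|\le2\,\|w-Rw^\star\|.\tag{5}$$

For $T_k<t\le T_{k+1}$, put $r(t)=\|w(t)-R_kw^\star\|$. We show by induction on $k$ that $r(t)\le A$ for all $t>T_0$. The first cycle starts with $r(T_0+1)\le2R_0\le A$. Suppose that $r(T_k+1)\le A$.

*Step I. The gradient steps.* The iterates of cycle $k$ lie in $V$ and have norm at most $R_k$, so Lemma 5.3 applies with $R=R_k$. Projecting onto the ball does not increase the distance to $R_kw^\star$, which belongs to the ball. Hence

$$r(t+1)\le\max\{D,\ r(t)-\delta\}\qquad(T_k<t<T_{k+1}).$$

Since $D\le A$, we get $r(t)\le A$ throughout the cycle. The cycle has $m-1\ge A/\delta$ gradient steps, so also $r(T_{k+1})\le D$.

*Step II. The rescaling step.* By (5),

$$r(T_{k+1}+1)=qR_k\|\hat w(T_{k+1})-w^\star\|\le2q\,r(T_{k+1})\le2qD\le A.$$

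This completes the induction.

*Step III. The final bound.* If $T_k<t\le T_{k+1}$, then $k+1\ge(t-T_{\rm w})/m$. By (5),

$$\|\hat w(t)-w^\star\|\le\frac{2A}{R_0q^k}\le\frac{2qA}{R_0}\,q^{-(t-T_{\rm w})/m}.$$

The margin bound follows from (1). ∎

### B.2 Proof of Proposition 6.3

Let $\theta_k\in[0,\pi/2)$ be the angle between $w(T_k)$ and $w^\star$. At times $T_k$ and $T_k+1$ the directional error is $2\sin(\theta_k/2)\le\tan\theta_k$. It therefore suffices to prove $\tan\theta_k\le1/(\gamma^\star\rho^k)$.

For $k=0$, write $w(T_0)=\sum_i\beta_iz_i$ with $\beta_i>0$. Then $\langle w(T_0),w^\star\rangle\ge\gamma^\star\sum_i\beta_i\ge\gamma^\star\|w(T_0)\|$, so $\tan\theta_0\le1/\cos\theta_0\le1/\gamma^\star$.

Assume the bound for $k$, and let $w=w(T_k+1)$ and $h=\langle w,w^\star\rangle$. The choice of $R_k$ gives

$$\|w-hw^\star\|=R_k\sin\theta_k\le\rho D=D+\delta,\qquad h=R_k\cos\theta_k\ge D\gamma^\star\rho^{k+1}.$$

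By Lemma 5.3 with $R=h$, the point $w+\eta g(w)$ is within distance $D$ of the axis $\mathbb Rw^\star$. Its component along $w^\star$ is at least $h$, because $\langle g(w),w^\star\rangle>0$. The projection preserves direction, so $\tan\theta_{k+1}\le D/h\le1/(\gamma^\star\rho^{k+1})$. ∎

### B.3 Proof of Proposition 6.4

We have $\gamma(w)\le0.1\,w_1/\|w\|$, with equality at $w=(1,0)$. Thus $\gamma^\star=0.1$, $w^\star=(1,0)=10z_1$ and $\mathcal I=\{1\}$, which verifies the two assumptions.

Each iterate is a positive combination of $z_1$ and $z_2$, so $0<w_2(t)\le w_1(t)$. Both coordinates of $g$ are positive, so a gradient step increases the norm before projection. Consequently, $\|w(t)\|=R_k$ and $w_1(t)\ge R_k/2$ for $T_k<t\le T_{k+1}$.

Rescaling and projection leave the slope $s(t)=w_2(t)/w_1(t)$ unchanged. A gradient step in cycle $k$ satisfies

$$s(t+1)\ge\frac{w_2(t)}{w_1(t)+\eta}\ge s(t)\,e^{-2\eta/R_k}.$$

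Therefore, for all $t\ge T_0$,

$$s(t)\ge s_\infty:=s(T_0)\exp\Big(-2\eta\sum_k\frac{T_{k+1}-T_k}{R_k}\Big)>0.$$

It follows that $\gamma(w(t))\le\gamma^\star/\sqrt{1+s_\infty^2}<\gamma^\star$. ∎
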